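\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\caly}{\mathcal{Y}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\bul}{\medskip\noindent$\bullet\;\;$}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{frontmatter}

\title{One Invariant Rectangle: A Short Analysis of a Regressor Generator
for Parameter Estimation under Interval Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Korotina, Romero, Aranovskiy, Bobtsov and Ortega designed a nonlinear filter
that converts a linear regression with a bounded, interval exciting regressor
into scalar regressions with a persistently exciting one, while its own states
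stay bounded. Their proof uses an energy function, treats continuous and
discrete time separately, and in discrete time neglects the square of a small
step $T$. We prove the same theorem, for the same filter, from one elementary
observation: an Euler step maps a certain rectangle into itself. This gives
the upper and lower bounds on the new regressor in both time domains at once.
No term is neglected. The informal hypothesis $T^2\approx0$ becomes
$T\le T_\star$, where $T_\star$ is explicit and depends on the gains and on a
bound for the data. We also show that the dependence on the data is
unavoidable.
\end{abstract}

\begin{keyword}
Parameter estimation \sep Persistent excitation \sep Interval excitation \sep
Dynamic regressor extension and mixing \sep Invariant sets
\end{keyword}

\end{frontmatter}

\section{Introduction and Problem Formulation}
\label{sec1}

Many problems of identification and adaptive control reduce to the on-line
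recovery of a constant vector $\theta\in\rea^q$ from a \emph{linear regression
equation} (LRE)
\begin{equation}\label{lre}
  \mathbf{Y}=\Omega\theta,
\end{equation}
in which $\mathbf{Y}\in\rea^n$ and $\Omega\in\rea^{n\times q}$ are bounded,
measured signals in continuous time (CT) or discrete time (DT). The classical
gradient estimator converges exponentially only under \emph{persistent
excitation} (PE) \cite{SB}. Concurrent and composite learning \cite{CHO,PY}
store past data, and need only \emph{interval excitation} (IE) \cite{KR}.

A fully recursive alternative starts from dynamic regressor extension and
mixing (DREM) \cite{ABOP}, which splits \eqref{lre} into scalar equations.
Bobtsov, Yi, Ortega and Astolfi \cite{BYOA} passed these through a generator of
new LREs, and chose its free signals by the pumping-and-damping method of
\cite{YOWZ}. Korotina, Romero, Aranovskiy, Bobtsov and Ortega \cite{KRABO}
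modified the generator and its signals, and added a DT version. Their main
theorem \cite[Proposition~4]{KRABO} states that, if $\Omega$ is IE, the
generator has bounded states and its regressor is PE. In DT it assumes a step
$T$ so small that $T^2\approx0$.

The proof in \cite{KRABO} confines the state to a disk by an energy identity,
deduces that the new regressor is monotone, and repeats the argument in DT
after discarding the terms in $T^2$. We know of no other proof. Exponential
convergence under IE has been obtained with other algorithms
\cite{GPL,WOBRY,ORA}, but those results say nothing about this generator.
Indeed, \cite[Section~1.3]{ORA} counts a more transparent analysis, and one
common to CT and DT, among its advantages over \cite{KRABO}.

This note contributes the following.
\begin{enumerate}
\item[\bf C1] A short, self-contained proof of the theorem, for the unchanged
generator. One calculation, the monotonicity of a scalar cubic and two signs at
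its endpoints, replaces both energy analyses. It settles DT directly, and CT
follows by letting the step tend to zero.
\item[\bf C2] An exact DT statement, in which $T^2\approx0$ is replaced by an
explicit bound on $T$ in terms of the gains and the size of the data.
\item[\bf C3] Two DT examples. The disk of \cite{KRABO} fails to be invariant
for arbitrarily small $T$, and no fixed $T$ works for all bounded data.
\end{enumerate}

The tools are classical. Invariance through conditions on the boundary goes
back to Nagumo \cite{NAG}, its link with Euler steps is surveyed in \cite{BLA},
and invariant rectangles are a standard device for difference schemes
\cite{HOF}. What is new here is their application to this generator.

Section~\ref{sec2} describes the generator, and Section~\ref{sec3} proves the
theorem. Section~\ref{sec4}, on which the proof does not depend, contains the
examples and some comments. Section~\ref{sec5} concludes.

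\medskip
\noindent{\bf Notation.} Time is $t\in[0,\infty)$ in CT and $k\in\{0,1,\dots\}$
in DT, and we drop it from formulas valid in both. The symbol $\dd[v]$ means
$\dot v(t)$ in CT and $v(k+1)$ in DT. The norm $\|\cdot\|$ is the induced
Euclidean one, and symmetric matrices are ordered in the semidefinite sense.
CT data are Lebesgue measurable.

\section{Background Material}
\label{sec2}

The two propositions of this section are known. We prove them so that nothing
has to be taken from the earlier papers.

\begin{definition}
The regressor $\Omega$ is IE if $\int_0^{t_c}\Omega^\top\Omega\,dt>0$ for some
$t_c$ in CT, or $\sum_{k=0}^{k_d}\Omega^\top\Omega>0$ for some $k_d$ in DT. A
bounded scalar signal is PE if there are $L,C>0$ such that the integral, or
sum, of its square over every time window of length $L$ is at least $C$.
\end{definition}

Fix $g,\lambda>0$ and $0<\alpha<1$. Kreisselmeier's regressor extension
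\cite{KRE} uses the filter
\[
  \mathcal{H}[v](t)=g\int_0^t e^{-\lambda(t-s)}v(s)\,ds,\qquad
  \mathcal{H}[v](k)=g\sum_{j=0}^{k-1}\alpha^{k-1-j}v(j).
\]
Together with the mixing step of DREM, it produces
\begin{equation}\label{kre}
  \Psi=\mathcal{H}[\Omega^\top\Omega],\qquad \Delta=\det\Psi,\qquad
  \caly=\adj\{\Psi\}\,\mathcal{H}[\Omega^\top\mathbf{Y}].
\end{equation}

\begin{proposition}[Scalar LREs; cf.\ \cite{ABOP,AUKV}]\label{pro1}
Let $\|\Omega\|\le\omega$, and put $c=g\omega^2/\lambda$ in CT and
$c=g\omega^2/(1-\alpha)$ in DT. Then $\caly=\Delta\theta$ and
$0\le\Delta\le c^q$, and $\Delta$ is continuous in CT. If $\Omega$ is IE, then
$\Delta\not\equiv0$.
\end{proposition}

\begin{proof}
Linearity gives $\mathcal{H}[\Omega^\top\mathbf{Y}]=\Psi\theta$, so
$\caly=\Delta\theta$. The weights in $\mathcal{H}$ are positive. Hence
$0\le\Psi\le cI$, and IE makes $\Psi(t_c)$, or $\Psi(k_d+1)$, positive
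definite. Continuity follows from the integral formula.
\end{proof}

Fix an index $i$. The generator of \cite{BYOA,KRABO} has states $z\in\rea$ and
$\xi,\Phi\in\rea^2$, with
\begin{subequations}\label{gen}
\begin{align}
  \dd[z]&=u_2\caly_i+u_3z+u_4, & z(0)&=0,\label{z}\\
  \dd[\xi]&=A\xi+w, & \xi(0)&=\col(0,0),\label{xi}\\
  \dd[\Phi]&=A\Phi, & \Phi(0)&=\col(1,0).\label{phi}
\end{align}
\end{subequations}
Here $u_1,\dots,u_4$ are signals to be chosen, and
\[
  A=\begin{bmatrix}A_{11}&u_1\\u_2\Delta&u_3\end{bmatrix},\qquad
  w=\begin{bmatrix}-u_1z\\u_4\end{bmatrix},\qquad
  A_{11}=\begin{cases}0&\text{in CT},\\1&\text{in DT}.\end{cases}
\]

\begin{proposition}[New LRE; \cite{BYOA,KRABO}]\label{pro2}
For locally bounded signals $u_1,\dots,u_4$,
\begin{equation}\label{id}
  \xi=\col(\theta_i,z)-\theta_i\Phi .
\end{equation}
In particular, $Y:=z-\xi_2$ satisfies $Y=\Phi_2\theta_i$.
\end{proposition}

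\begin{proof}
Since $\caly_i=\Delta\theta_i$, the vector $\chi=\col(\theta_i,z)$ satisfies
$\dd[\chi]=A\chi+w$. So both sides of \eqref{id} solve the linear equation
\eqref{xi}, and both start at zero.
\end{proof}

\section{Main Result}
\label{sec3}

The next statement is \cite[Proposition~4]{KRABO}, with the smallness of $T$
made quantitative.

\begin{proposition}\label{pro3}
Let $\Omega$ be bounded and IE. Fix $\mu>0$, $\beta>\frac12$ and $0<b<1$, write
$\tilde V=\frac12(\Phi_1^2+\Phi_2^2)-\beta$, and drive \eqref{kre},
\eqref{gen} with
\begin{equation}\label{u}
  u=\begin{bmatrix}-\mu\Delta\Phi_1\\ \mu\Phi_1\\ -\tilde V\\
  (\tilde V-\mu)z\end{bmatrix}\ \text{in CT},\qquad
  u=\begin{bmatrix}-T\mu\Delta\Phi_1\\ T\mu\Phi_1\\ 1-T\tilde V\\
  (T\tilde V-b)z\end{bmatrix}\ \text{in DT}.
\end{equation}
Let $\bar a$ be any upper bound for $\mu\Delta$, for example $\mu c^q$, and set
\begin{equation}\label{const}
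  M=\sqrt{2\beta+2\bar a},\qquad
  T_\star=\min\Big\{\frac1{\bar aM},\ \frac2{3M^2}\Big\}.
\end{equation}
In DT, assume $0<T\le T_\star$. Then the solution exists for all time, and the
following hold.
\begin{enumerate}
\item[\bf F1] $z$, $\xi$ and $\Phi$ are bounded.
\item[\bf F2] $\Phi_2$ is PE. In fact $0\le\Phi_2\le M$ always, and
$\Phi_2\ge m$ from some time $\tau$ on, for some $m>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $a=\mu\Delta\in[0,\bar a]$, equation \eqref{phi} reads
$\dot\Phi=f(\Phi,a)$ in CT and $\dd[\Phi]=\Phi+Tf(\Phi,a)$ in DT, where
\begin{equation}\label{f}
  f_1(x,y,a)=-axy,\qquad
  f_2(x,y,a)=ax^2+\tfrac12(2\beta-x^2-y^2)\,y .
\end{equation}
Put $r=\sqrt{2\beta-1}$, note that $M>\max\{1,r\}$, and consider the rectangles
\[
  R_m=[0,1]\times[m,M],\qquad 0\le m\le r .
\]

\subsubsection*{(i) Once in $R_m$, $\Phi$ stays in $R_m$}
Take $(x,y)\in R_m$, $a\in[0,\bar a]$ and $0<T\le T_\star$. A step of length
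$T$ sends $x$ to $(1-Tay)x$, which lies in $[0,1]$ because $T\bar aM\le1$. It
sends $y$ to $h(y)$, where $h(s)=s+Tf_2(x,s,a)$. The cubic $h$ is nondecreasing
on $[0,M]$, because there $h'(s)\ge1-\frac32TM^2\ge0$. At the endpoints,
\[
  f_2(x,m,a)\ge\tfrac12(r^2-m^2)\,m\ge0,\qquad
  f_2(x,M,a)\le\bar a-\bar aM\le0 .
\]
Therefore
\[
  m\le h(m)\le h(y)\le h(M)\le M,
\]
and the step ends in $R_m$. This proves the claim in DT.

In CT, it shows that the Euler polygons of step at most $T_\star$ that start in
the compact convex set $R_m$ never leave it. On each finite interval they
converge to the solution as the step tends to zero.\footnote{This is the
Cauchy--Peano construction \cite[Chapter~1]{CL}. The polygons are uniformly
Lipschitz, so every sequence of them has a uniformly convergent subsequence. As
the steps tend to zero, the limit solves the equation because $f(\Phi,a(t))$ is
continuous in $(\Phi,t)$. The solution is unique because $f$ is a polynomial.}
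So the solution exists for all later times and remains in $R_m$.

\subsubsection*{(ii) Proof of F2}
Since $\Phi(0)\in R_0$, step (i) keeps $\Phi$ in $R_0$. If $\Phi_2$ vanished
identically, the first equation would give $\Phi_1\equiv1$ and the second
$\Delta\equiv0$, contrary to Proposition~\ref{pro1}. Thus $\Phi_2(\tau)>0$ for
some $\tau$. With $m=\min\{\Phi_2(\tau),r\}>0$ we have $\Phi(\tau)\in R_m$, so
step (i) gives $\Phi_2\ge m$ from $\tau$ on. The integral, or sum, of
$\Phi_2^2$ over any window of length $\tau+1$ is then at least $m^2$.

\subsubsection*{(iii) Proof of F1}
We already know that $\Phi$ is bounded. As observed in \cite{KRABO}, the signal
$u_4$ turns \eqref{z} into
\[
  \dot z=-\mu z+\mu\Phi_1\caly_i\quad\text{in CT},\qquad
  \dd[z]=(1-b)z+T\mu\Phi_1\caly_i\quad\text{in DT}.
\]
These are exponentially stable filters with a bounded input, so $z$ is bounded.
By \eqref{id}, so is $\xi$.
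\end{proof}

\begin{corollary}\label{cor1}
Under the hypotheses of Proposition~\ref{pro3}, let $\gamma>0$, with
$\gamma<2/M^2$ in DT. Set $\dot{\hat\theta}_i$ in CT, or
$\hat\theta_i(k+1)-\hat\theta_i(k)$ in DT, equal to
$\gamma\Phi_2(Y-\Phi_2\hat\theta_i)$. Then $\hat\theta_i\to\theta_i$
exponentially, from every initial estimate.
\end{corollary}

\begin{proof}
By Proposition~\ref{pro2}, the error $e=\hat\theta_i-\theta_i$ obeys
$\dot e=-\gamma\Phi_2^2e$ in CT and $\dd[e]=(1-\gamma\Phi_2^2)e$ in DT. So
$|e|$ never increases. From time $\tau$ on, it decays with rate at least
$\gamma m^2$ in CT. In DT, each step then multiplies it by at most
$\max\{|1-\gamma m^2|,|1-\gamma M^2|\}<1$.
\end{proof}

\section{Discussion}
\label{sec4}

\bul\emph{Comparison with the energy proof.} In CT the argument of
\cite{KRABO} is itself brief. It also shows that $\tilde V\le0$ and that
$\Phi_2$ is nondecreasing, two facts that the theorem does not need. The
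rectangle dispenses with them, and this is why a single argument covers both
time domains. What remains true in both is that $\min\{\Phi_2,r\}$ is
nondecreasing, by step (i).

\bul\emph{The final level of excitation.} Under the hypotheses of
Proposition~\ref{pro3}, $\liminf\Phi_2\ge\sqrt{2\beta-1}$, however weak the
initial excitation is. Otherwise $\min\{\Phi_2,r\}$ would have a limit
$\ell<r$. From time $\tau$ on we would then have $m\le\Phi_2\le\ell$, so
$f_2\ge\frac12(r^2-\ell^2)m>0$, and $\Phi_2$ would be unbounded.

\bul\emph{The disk is not invariant in DT.} With no term discarded, the energy
balance is
\begin{equation}\label{energy}
  \tilde V(k+1)=\big(1-T\Phi_2^2(k)\big)\tilde V(k)
  +\tfrac12T^2\,|f(\Phi(k),a(k))|^2 .
\end{equation}
Take $n=q=1$, $\bar a=2\mu g$ and any $0<T\le T_\star$. First let $\Omega$ be a
unit pulse at $k=0$. The sequence $Ta\Phi_2$ is summable and lies in
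$[0,\frac12]$, so $\Phi_1\ge\varepsilon$ for some $\varepsilon>0$. From time
$\tau$ on, $0\le1-T\Phi_2^2\le1-Tm^2$, so \eqref{energy} gives
$\liminf\tilde V\ge0$. Now add a second unit pulse at a late time $N$. The
trajectory is unchanged up to $k=N+1$, when $a\ge\mu g$ and hence
$|f|\ge\mu g\varepsilon m$. For large $N$, \eqref{energy} yields
$\tilde V(N+2)>0$. Thus the bound $\tilde V\le0$, on which the DT argument of
\cite{KRABO} rests, can fail for arbitrarily small $T$.

\bul\emph{The bound on $T$ must depend on the data.} Fix $T>0$ and all the
gains, and take $n=q=1$. A single pulse of $\Omega$ at $k=0$ gives
$Ta(k)=d\alpha^{k-1}$ for $k\ge1$, with $d>0$ as large as we wish. Then
$\Phi(2)=\col(1,d)$ and $\Phi_2(3)=-\frac12Td^3+O(d)$. Write the recursion as
\[
  \dd[\Phi_2]=-\Phi_2\big(\tfrac12T\Phi_2^2-1-T\beta\big)
  -\Phi_1^2\big(\tfrac12T\Phi_2-Ta\big).
\]
If $T|\Phi_2|\ge2d$ and $T\Phi_2^2\ge6+2T\beta$, the two terms cannot have
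opposite signs, and $|\Phi_2|$ at least doubles. For large $d$ both
inequalities hold at $k=3$, and hence forever. So F1 fails for this bounded, IE
regressor.

\bul\emph{Size of $T_\star$.} In DT the proof uses only that
$\caly=\Delta\theta$, $0\le\mu\Delta\le\bar a$ and $\Delta\not\equiv0$. The
experiments with vanishing excitation in \cite[Section~6]{KRABO} have
$\beta=\frac34$, $\mu=0.4$ and $0\le\Delta\le1$, for which $T_\star>0.28$. The
runs with $T=0.01$ and $T=0.1$ are therefore covered. We do not claim that
$T_\star$ is optimal.

\bul\emph{Other free signals.} The authors of \cite[Section~4]{KRABO} raise the
problem of choosing DT signals that need no small step. If one is willing to
leave \eqref{u}, take $u_1=u_4=0$ and $u_2=u_3=1/(1+\Delta)$. Then
$\xi\equiv0$, $\Phi_1\equiv1$, $z=\Phi_2\theta_i$ and
\[
  \Phi_2(k)=1-\prod_{j<k}\frac1{1+\Delta(j)} .
\]
For bounded, IE $\Omega$ this sequence is nondecreasing, at most one and
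eventually positive, so F1 and F2 hold. In CT, $u=\col(0,1,-\Delta,0)$ gives
$\Phi_2(t)=1-\exp(-\int_0^t\Delta)$ and the same conclusions. The mechanism is
not new: it is essentially the one behind the finite-time estimator of
\cite{GON} and the estimator of \cite{WOBRY}.

\section{Conclusions and Future Research}
\label{sec5}

For bounded, IE data, the boundedness and excitation properties of the
generator of \cite{KRABO} both follow from the invariance of the rectangles
$R_m$. This holds for all admissible gains in CT, and for steps
$T\le T_\star$ in DT. We have not determined the largest admissible step, and
we have not considered measurement noise.

\appendix
\section{List of Acronyms}

\begin{center}
\begin{tabular}{l|l}
\hline
CT, DT & Continuous time, discrete time\\
DREM & Dynamic regressor extension and mixing\\
IE & Interval excitation, interval exciting\\
LRE & Linear regression equation\\
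PE & Persistent excitation, persistently exciting\\
\hline
\end{tabular}
\end{center}

\end{document}
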